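# The price of a prescribed fleet in capacitated vehicle routing

Claude

*Autonomous unpublished manuscript*

In the capacitated vehicle routing problem (CVRP) studied here, clients with indivisible demands are served by exactly $k$ vehicles of capacity $C$, and travel costs are metric. Let $q$ bound the number of clients that fit in one vehicle. For integer demands and any fixed capacity, we give a linear relaxation of polynomial size whose gap is at most $(1+o(1))\ln q$ as $q\to\infty$. A randomized polynomial algorithm attains this ratio in expectation, with exactly $k$ vehicles and no overload. The leading constant is optimal: for every $\eta>0$ and all large $q$, there is a fixed capacity at which the ratio $(1-\eta)\ln q$ is NP-hard. In contrast, the capacity inequalities of the graphical vehicle routing polyhedron leave a gap of order $q$, even together with all graphical traveling salesman inequalities. For arbitrary demands and capacity and fixed $\varepsilon$, we obtain the expected ratio $O(\log(1/\varepsilon))$ using either capacity $(1+\varepsilon)C$ or $(1+\varepsilon)k+1$ vehicles. For small $\varepsilon$, a fixed positive power of $\log(1/\varepsilon)$ is NP-hard to achieve even when both are allowed.

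*Key words:* Vehicle routing, bin packing, linear relaxation, integrality gap, approximation.

## 1. Introduction

A carrier that owns $k$ vehicles has two problems to solve at once. The orders must be packed into the vehicles, and the orders placed in one vehicle must admit a short route. When the fleet has little spare capacity, the two goals conflict, since a feasible packing may put distant clients together and separate neighbors. This paper measures how much of that conflict a tractable relaxation can capture.

Cornuejols and Harche [6] approached the problem by combining inequalities for the traveling salesman problem (TSP) with bin packing information. Their strongest capacity inequality takes the packing of the whole fleet into account. Exact methods have since followed both this cutting plane approach [17] and the set partitioning formulation of Balinski and Quandt [4]; see [9]. In [6, 9, 17], the number of vehicles is part of the formulation.

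The main worst-case guarantees concern a different model, in which the fleet is unlimited. Tour partitioning gives a constant ratio there (Haimovich and Rinnooy Kan [12], Altinkemer and Gavish [1]). The ratio was improved by Blauth, Traub and Vygen [5], by Friggstad, Mousavi, Rahgoshay and Salavatipour [8], and by Zhao and Xiao [21, 22]. Wang [20] recently reached $5/2$ for indivisible demands. These algorithms open additional routes freely, and we show that this freedom is essential.

We use the following notation. The graph $G=(V,E)$ is complete, $v_0\in V$ is the depot, and $V'=V\setminus\{v_0\}$ is the set of $n$ clients. The costs $c\in\mathbb R_+^E$ satisfy the triangle inequality, and zero costs are allowed. A sparse network is handled by taking shortest path distances. Client $v$ has demand $d_v>0$. For a vector $y$ and a set $J$ of indices, $y(J)=\sum_{j\in J}y_j$. The set of edges leaving $S\subseteq V$ is $\delta(S)$.

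A *load* is a nonempty set $S\subseteq V'$ with $d(S)\le C$, and $q$ is an upper bound on the cardinality of a load. A *$k$-partition* is a partition of $V'$ into $k$ loads. We assume that one exists. Let $\tau(S)$ be the length of a shortest closed walk through $S\cup\{v_0\}$. The cost of a partition is the sum of $\tau$ over its parts. CVRP asks for a $k$-partition of minimum cost, and we call this cost OPT.

The CVRP polytope is the convex hull of the edge vectors of all solutions. In the graphical version GVRP of [6], a route may also pass through clients that it does not serve. Its optimal value is again OPT.

Let $R(S)$ be the least number of loads meeting $S$ in a $k$-partition. The *capacity inequalities*
$$x(\delta(S))\ge 2R(S),\qquad \emptyset\ne S\subseteq V', \tag{1}$$
induce facets of the GVRP polyhedron [6, Theorem 2.3]. The set partitioning formulation has one variable for each load. A *fractional partition* of $U\subseteq V'$ is a vector $\lambda\ge0$, indexed by the loads contained in $U$, such that
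$$\sum_{S\ni v}\lambda_S=1\qquad\text{for } v\in U. \tag{2}$$
Its cost is $\tau(\lambda)=\sum_S\tau(S)\lambda_S$.

Every $k$-partition costs at most $q\cdot\mathrm{OPT}$. For a prescribed fleet and unequal indivisible demands, we know of no published ratio of smaller order that is independent of $n$ and $k$. Our results are as follows.

(i) Fix $q$ and the number of distinct demands. This covers integer demands with a fixed capacity. Then CVRP has a polynomial-size linear relaxation and a randomized polynomial algorithm, both with ratio $(1+o(1))\ln q$. Fleet size and capacity are respected exactly (Theorem 4.2).

(ii) For fixed $q$ and $\varepsilon$, with no restriction on the number of distinct demands, the same ratio is attained with at most $(1+\varepsilon)k$ vehicles (Theorem 5.1).

(iii) For unrestricted instances and fixed $\varepsilon$, the ratio $O(\log(1/\varepsilon))$ is attained with $k$ vehicles of capacity $(1+\varepsilon)C$. It is also attained with at most $(1+\varepsilon)k+1$ vehicles of capacity $C$ (Theorem 5.2).

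(iv) The leading constant in (i) and (ii) cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. Under the same assumption, the ratio in (iii) must grow at least as a fixed power of $\log(1/\varepsilon)$ (Theorem 6.3).

(v) The relaxation of GVRP given by (1) has worst-case gap $\Theta(q)$. This remains true after adding all graphical TSP inequalities and the capacitated path inequalities of [6] (Proposition 2.2 and Theorem 6.2).

The algorithmic ratios hold in expectation. The degrees of the running time polynomials depend on the fixed parameters and are large. Some relaxation of the constraints is unavoidable in (ii) and (iii), since finding a $k$-partition is NP-hard already for $q=3$ [10].

The algorithms start by sampling loads from a fractional partition, as in randomized rounding for set covering and in [8, 21]. Once each client is assigned to one sampled load, we are left with fragments that need not fit into $k$ vehicles. The new step is to postpone this assignment. Each client is shared equally among the sampled loads that contain it, so each sampled load becomes a vector with small entries. These vectors can be packed exactly while very few of them are divided. Clients are assigned only afterwards.

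Section 2 collects basic properties and describes the sampling. Section 3 proves the packing lemmas. Section 4 treats a bounded number of distinct demands, and Section 5 treats arbitrary demands. Section 6 contains the lower bounds.

## 2. Basic properties

The function $\tau$ is nondecreasing and subadditive, and $\tau(\emptyset)=0$. Our rounding procedures use only these properties and the ability to evaluate $\tau$ on loads. We write $\tau(v)$ for $\tau(\{v\})$.

**Lemma 2.1.** *If $\lambda$ is a fractional partition of $U$, then $\sum_{v\in U}\tau(v)\le q\,\tau(\lambda)$. Consequently, every partition of $U$ costs at most $q\,\tau(\lambda)$.*

**Proof.** By (2) and monotonicity, $\sum_v\tau(v)=\sum_S\lambda_S\sum_{v\in S}\tau(v)\le q\,\tau(\lambda)$. The second statement follows by subadditivity. $\square$

The next bound is the radial bound of [12].

**Proposition 2.2.** *If $x\ge0$ satisfies (1), then $cx\ge\mathrm{OPT}/q$.*

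**Proof.** Let $S_u=\{v\in V':c_{v_0v}>u\}$. An edge $e$ lies in $\delta(S_u)$ for a set of values $u\ge0$ of measure at most $c_e$. Since $R(S)\ge|S|/q$,
$$cx\ge\int_0^\infty\frac{2|S_u|}{q}\,du=\frac1q\sum_{v\in V'}\tau(v)\ge\frac{\mathrm{OPT}}q.\qquad\square$$

We now fix the parameters for Sections 3 to 5. Choose a rational $\theta\in(0,1/10]$ and put
$$t=\left\lceil\frac{\ln q}{1-\theta+\theta\ln\theta}\right\rceil,\qquad \gamma=\tfrac12(8e)^{-2/\theta^3},\qquad \rho=(1+3300\,\theta)\,t+3.$$
Note that $t\ge\ln q$. For an integer $j\ge0$, let $g(j)=1/j$ if $j\ge\theta t$, and $g(j)=0$ otherwise. Call a number *regular* if it lies in $[(1-\theta^2)/t,\,(1+\theta^2)/t]$. Let $N$ be a Poisson variable with mean $t$, and let $\zeta=\Pr[N<\theta t]$.

**Lemma 2.3.** *We have $0<\zeta\le1/q$ and $t\,\mathbb E\,g(1+N)=1-\zeta$. If $q$ is large enough in terms of $\theta$, then $g(1+N)$ is irregular with probability at most $\gamma/2$.*

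**Proof.** The Chernoff bound gives $\zeta\le\exp(-t(1-\theta+\theta\ln\theta))\le1/q$, and $\zeta\ge\Pr[N=0]>0$. The Poisson probabilities give $t\,\mathbb E\,g(1+N)=\mathbb E[Ng(N)]=1-\zeta$. Finally, $(1+N)/t$ tends to $1$ in probability as $t\to\infty$. $\square$

From now on, $q$ is large enough that Lemma 2.3 applies, $q\ge4$, and $t\ge2/\theta^3$. This is no restriction, because $q$ is only an upper bound. Given $\eta>0$, we can choose $\theta$ so that
$$\rho\le(1+\eta)\ln q\quad\text{for all sufficiently large } q. \tag{3}$$
Taking $\theta=1/10$ and increasing $q$ to a constant if necessary gives $\rho=O(\log q)$ for every $q\ge2$.

Given a fractional partition $\lambda$, a *sample* consists of a Poisson number of copies of each load $S$. These numbers are independent and have means $t\lambda_S$. Let $S_h$ be the load of copy $h$, and let $N_v$ be the number of copies containing $v$. By (2), $N_v$ has the same distribution as $N$. The *vector of $h$* is
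$$a^h=(g(N_v):v\in S_h).$$
If $N_v\ge\theta t$, the entries belonging to $v$ add up to $1$ over all copies.

We use two standard facts [14, Theorems 4.1 and 18.7]. Let $\Phi$ be a Poisson process with finite intensity measure $\mu$, and let $\Phi+h$ be $\Phi$ with the point $h$ added. For nonnegative $Z$ and square integrable $X$,
$$\mathbb E\sum_{h\in\Phi}Z(h,\Phi)=\int\mathbb E\,Z(h,\Phi+h)\,d\mu(h), \tag{4}$$
$$\operatorname{Var}X(\Phi)\le\int\mathbb E\,\bigl(X(\Phi+h)-X(\Phi)\bigr)^2\,d\mu(h). \tag{5}$$
A sample is such a process. It remains one if each copy carries independent auxiliary random data. For randomized algorithms, polynomial time means expected polynomial time.

## 3. Packing divisible vectors

Let $a^1,\dots,a^P$ be nonnegative vectors of a common dimension between $1$ and $q$. A *packing into $M$ bins* is a family of nonnegative vectors $a^{hb}$ such that
$$\sum_{b=1}^M a^{hb}=a^h\ \text{ for all } h,\qquad \sum_{h=1}^P a^{hb}\le\mathbf 1\ \text{ for all } b.$$
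Vector $h$ *meets* bin $b$ if $a^{hb}\ne0$. A packing exists if and only if $\sum_ha^h\le M\mathbf1$. We want one in which each vector meets few bins.

**Lemma 3.1.** *Suppose that $\sum_ha^h\le M\mathbf1$ and that all entries are at most $\beta=1/(12\ln4q)$. Then a randomized polynomial algorithm finds a packing into $M$ bins in which each vector meets at most $12$ bins in expectation.*

**Proof.** Add dummy vectors with entries at most $\beta$ so that the sum is exactly $M\mathbf1$. If $M\le2$, divide each vector equally among the bins.

If $M\ge3$, place each vector independently in a set $A$ with probability $1/(2M)$, in a set $B$ with probability $2/M$, or in neither. Accept the draw if
$$\sum_{h\in A}a^h\le\mathbf1\le\sum_{h\in B}a^h,$$
and otherwise draw again. Put the vectors of $A$ whole into one bin. Then fill that bin to exactly $\mathbf1$ with parts of the vectors of $B$. What remains adds up to $(M-1)\mathbf1$ and has entries at most $\beta$, so we can repeat with $M-1$ bins.

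Consider one draw, and condition on $h\in A$. In a given coordinate, the other vectors of $A$ have expected sum at most $1/2$. By the Chernoff bound, their sum exceeds $7/8$ with probability at most $\exp(-3/(32\beta))$. The sum over $B$ has mean in $[1.9,2]$, so it is below $1$ with probability at most $\exp(-1/(5\beta))$. Both probabilities are at most $1/(4q)$. Since $\beta\le1/8$, the draw is accepted with conditional probability at least $1/2$. The same bounds hold without conditioning, which gives the running time.

It follows that
$$\Pr[h\in A,\ \text{accepted}]\ge\frac1{4M},\qquad \Pr[h\in A\cup B,\ \text{accepted}]\le\frac5{2M}.$$
So in each round, given the past, $h$ is at most ten times as likely to be in $A\cup B$ as to be in $A$. It belongs to $A$ in at most one round. Hence it belongs to $A\cup B$ in at most $10$ rounds in expectation. The last two bins add at most $2$. $\square$

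When most entries are regular, almost no vector has to be divided.

**Lemma 3.2.** *Suppose that*

(a) *$P\ge t^2$ and $\sum_ha^h\le M\mathbf1$;*

(b) *all entries are at most $1/(\theta t)$;*

(c) *in each coordinate, at most $\gamma P$ of the entries are irregular.*

*Then a randomized polynomial algorithm finds a packing into $M$ bins in which each vector meets at most $1+3300\,\theta$ bins in expectation.*

**Proof.** Let $s=\lceil(1+4\theta^2)t\rceil$ and $s'=\lfloor(1-4\theta^2)t\rfloor$. Order the vectors uniformly at random. Cut the order into groups of $s$, leaving fewer than $s$ vectors at the end. A group is *good* if it has at most $\theta^3t$ irregular entries in each coordinate.

In every coordinate of a good group, the first $s'$ vectors add up to at most
$$(1-4\theta^2)(1+\theta^2)+\theta^2\le1.$$
The whole group adds up to at least $(1+3\theta^2)(1-\theta^2)\ge1$. We can therefore fill one bin exactly, using the first $s'$ vectors whole and parts of the others. Do this for every good group. Call a vector *residual* if it is not among the first $s'$ of a good group.

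If $M'$ bins are still empty, the unpacked parts of the residual vectors add up to at most $M'\mathbf1$. Divide each of them into $\lceil12\ln(4q)/(\theta t)\rceil\le25/\theta$ equal pieces, and apply Lemma 3.1.

It remains to bound the probability that a given vector $h$ is residual. It is left at the end with probability at most $s/P\le\theta^2$. It is among the last $s-s'$ of a group with probability at most $(s-s')/s\le9\theta^2$.

Given that $h$ has a certain position in a group, the other members are a uniform sample of the other vectors. In each coordinate, a fraction at most $2\gamma$ of those vectors is irregular. If the group is not good, then in some coordinate at least $\theta^3t/2$ of the other members are irregular. This has probability at most
$$q\,2^s(2\gamma)^{\theta^3t/2}\le e^t\,4^t\,(8e)^{-t}=2^{-t}\le\theta^2.$$
Thus $h$ is residual with probability at most $11\theta^2$. The expected number of bins that it meets is at most $1+11\theta^2\cdot12\cdot25/\theta$. $\square$

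## 4. Pattern constraints

In this section the demands take at most $m$ distinct values. The *pattern* of a load is the multiset of its demands. There are at most $(q+1)^m$ patterns. For a fractional partition $\lambda$, let $k_\pi$ be the sum of $\lambda_S$ over the loads of pattern $\pi$. The bin packing information that we add to (2) is that every $k_\pi$ must be an integer.

**Theorem 4.1.** *Fix $\theta$, $q$ and $m$. There is a constant $K$ with the following property. Let $\lambda$ be a fractional partition of a nonempty set $U$ in which every $k_\pi$ is an integer. Then a randomized polynomial algorithm partitions $U$ into loads, exactly $k_\pi$ of each pattern $\pi$, at expected cost at most*
$$(\rho-1)\,\tau(\lambda)+K\max_{v\in U}\tau(v).$$

**Proof.** List the clients of each load in a fixed order of nondecreasing demand. The vectors of all copies of one pattern then have the same coordinates, and each coordinate corresponds to one demand value. Draw a sample.

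*Claim 1. There is a constant $k_0$ such that the following holds with probability at least $1-1/q$. For every pattern $\pi$ with $k_\pi\ge k_0$, the vectors of the copies of pattern $\pi$ satisfy the hypotheses of Lemma 3.2 with $M=k_\pi$.*

*Proof.* Fix a pattern $\pi$, a coordinate $i$, and a function $\varphi$ with values in $[0,1]$. Let $v(h,i)$ be the $i$th client of $S_h$. Let $X$ be the sum of $\varphi(N_{v(h,i)})$ over the copies $h$ of pattern $\pi$. By (4),
$$\mathbb EX=t\,k_\pi\,\mathbb E\,\varphi(1+N).$$

Let $N_v^\pi$ count the copies of pattern $\pi$ that contain $v$. It is Poisson with mean $ty_v$, where $y_v\le1$ and $\sum_vy_v\le qk_\pi$. Hence $\mathbb E(N_v^\pi)^2\le2t^2y_v$. Adding a copy of $S$ changes $X$ by at most
$$\mathbf 1[S\text{ has pattern }\pi]+\sum_{v\in S}N_v^\pi.$$
By (5), the Cauchy–Schwarz inequality and (2),
$$\operatorname{Var}X\le(q+1)\Bigl(tk_\pi+2t^3\sum_vy_v\Bigr)\le(q+1)(t+2t^3q)\,k_\pi.$$

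Take in turn $\varphi=1$, $\varphi=g$, and the indicator that $g$ is irregular. By Lemma 2.3, the means are $tk_\pi$, $(1-\zeta)k_\pi$, and at most $\gamma tk_\pi/2$. Here $\zeta$ is a positive constant. By Chebyshev's inequality, each of the following fails with probability $O(1/k_\pi)$:

- there are at least $\frac23tk_\pi$ copies of pattern $\pi$;
- their entries in coordinate $i$ add up to at most $k_\pi$;
- at most $\frac23\gamma tk_\pi$ of these entries are irregular.

For large $k_\pi$, these statements give hypotheses (a) and (c). Hypothesis (b) holds by the definition of $g$. The number of pairs $(\pi,i)$ is bounded by a constant, so the claim follows.

Call $\pi$ *frequent* if $k_\pi\ge k_0$, and *rare* otherwise. If the event of Claim 1 fails, declare every client *lost*. If it holds, a client $v$ is lost when $N_v<\theta t$ or when $v$ belongs to a copy with a rare pattern. In this case we also pack the vectors of each frequent pattern $\pi$ into $k_\pi$ bins by Lemma 3.2.

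For every pattern $\pi$, create $k_\pi$ vehicles. Each has one *slot* for each coordinate of $\pi$, and a slot accepts one client with the corresponding demand. For the patterns just packed, identify the vehicles with the bins.

*Claim 2. The clients can be assigned bijectively to slots that accept them, so that each client that is not lost belongs to a copy that meets its vehicle.*

*Proof.* Let $v$ be a client that is not lost. Whenever $v=v(h,i)$, send the amount $a_i^{hb}$ from $v$ to slot $i$ of vehicle $b$. Then $v$ sends a total of $1$, and each slot receives at most $1$. By the integrality of bipartite matching, the support of this fractional assignment contains a matching that covers all such clients.

By (2), for each demand value, the number of slots equals the number of clients of $U$. So the lost clients fill the remaining slots exactly. This proves the claim.

Each vehicle now carries a load of its own pattern. By monotonicity and subadditivity, the total cost is at most
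$$\sum_h\tau(S_h)\cdot(\text{number of bins met by }h)+\sum_{v\text{ lost}}\tau(v).$$
The first sum has expectation at most $(1+3300\,\theta)\,t\,\tau(\lambda)$.

For a given $v$, the probability that Claim 1 fails or that $N_v<\theta t$ is at most $2/q$. By Lemma 2.1, these two causes contribute at most $2\tau(\lambda)$ to the expectation of the second sum. The expected number of clients in copies with rare patterns is at most $K=q\,t\,k_0(q+1)^m$. This accounts for the last term of the bound. $\square$

To remove that term, we require integrality at a bounded number of clients. Let $n_0=\lceil qK\rceil$, and let $A$ be a set of $\min(n_0,n)$ clients. A fractional partition $\lambda$ of $V'$ is *$A$-integral* if

(i) every $k_\pi$ is an integer and $\sum_\pi k_\pi=k$;

(ii) $\lambda_S\in\{0,1\}$ for every load $S$ that meets $A$.

**Theorem 4.2.** *Fix $\theta$, $q$ and $m$, and consider instances with at most $q$ clients per load and at most $m$ distinct demands.*

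(a) *A randomized polynomial algorithm finds a $k$-partition of expected cost at most $\rho\cdot\mathrm{OPT}$.*

(b) *There is a polytope $Q$ containing the CVRP polytope such that $\min\{cx:x\in Q\}\ge\mathrm{OPT}/\rho$ for all metric costs $c$. It does not depend on $c$, and an extended formulation for it can be written down in polynomial time.*

*By (3), both ratios can be taken to be $(1+o(1))\ln q$.*

**Proof.** (a) There are polynomially many choices for the integers $k_\pi$ and for the at most $n_0$ selected loads that meet $A$. Each choice leaves a linear system of polynomial size. So we can find an $A$-integral $\lambda$ of minimum cost $z$. Every $k$-partition is $A$-integral, and hence $z\le\mathrm{OPT}$.

Let $A$ consist of the clients with the largest values $\tau(v)$. Keep the loads of $\lambda$ that meet $A$, and let $U$ be the set of remaining clients. If $U$ is empty, we are done. Otherwise $|A|=n_0$, and Lemma 2.1 gives
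$$\max_{v\in U}\tau(v)\le\frac1{n_0}\sum_{v\in A}\tau(v)\le\frac{qz}{n_0}\le\frac zK.$$
The rest of $\lambda$ is a fractional partition of $U$ with integer pattern counts. Rounding it by Theorem 4.1 gives a $k$-partition of expected cost at most $\rho z$.

(b) Introduce a nonnegative variable for each route that visits exactly the clients of a load. Let $\lambda_S$ be the sum of the variables of the routes for $S$. Let $x$ be the corresponding combination of the edge vectors of the routes. Define $Q_A$ as the convex hull of the vectors $x$ obtained from $A$-integral $\lambda$.

The polytope $Q_A$ contains the CVRP polytope. It is the convex hull of polynomially many polytopes, each with an extended formulation of polynomial size. By the construction of Balas [3], it has such a formulation too. Let $Q$ be the intersection of the polynomially many $Q_A$.

For given costs $c$, choose $A$ as in (a). The minimum of $cx$ over $Q_A$ is $z$, and the proof of (a) shows that $\mathrm{OPT}\le\rho z$. $\square$

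For integer demands we may take $q=m=C$. Thus CVRP has an $O(\log C)$-approximation for every fixed capacity $C\ge2$.

## 5. Arbitrary demands

If all demands are distinct, no two loads have the same pattern, and copies of different loads cannot be packed together as in Section 4. Instead, we pack each copy together with simulated copies of the same load. The resulting fragments then fit into the fleet on average.

**Theorem 5.1.** *Fix $\theta$, $q$ and $\varepsilon>0$. Suppose that the clients can be partitioned into at most $k$ loads of total cost $z$. Then a randomized polynomial algorithm partitions them into at most $(1+\varepsilon)k$ loads of expected cost at most $\rho z$. If $k$ exceeds a constant depending on $\theta$, $q$ and $\varepsilon$, then $z$ may be replaced by the minimum cost of a fractional partition with $\sum_S\lambda_S\le k$.*

**Proof.** Since $n\le qk$, instances with bounded $k$ can be solved by enumeration. So let $k$ be large, and let $\lambda$ be a minimum cost fractional partition with $\sum_S\lambda_S\le k$.

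For a load $S$, let $\mu_S$ be the distribution of the vector $(g(1+N_v):v\in S)$ in a sample. Each coordinate is distributed as $g(1+N)$. By Lemma 2.3 and Chebyshev's inequality, there is a constant $M$ with the following property. For every $S$, a list of $P=tM$ independent vectors from $\mu_S$ satisfies the hypotheses of Lemma 3.2 with probability at least $1-1/(qt)$.

To *process* a list $a^1,\dots,a^P$ means the following. If it satisfies these hypotheses, compute a packing $(a^{jb})$ into $M$ bins by Lemma 3.2. Otherwise set all $a^{jb}=0$.

Draw a sample. For each copy $h$, form a list of $P$ vectors. Put $a^h$ in a uniformly random position, and fill the other positions with fresh independent vectors from $\mu_{S_h}$. Process this list, and let $a^{hb}$ be the part of $a^h$ placed in bin $b$.

Each client $v$ now independently picks the pair $(h,b)$ with probability $a_v^{hb}$. With the remaining probability it picks nothing. The clients that pick the same pair form a *fragment*. A client that picks nothing is a fragment by itself. The fragments are loads, and they form a partition $\mathcal F$ of $V'$.

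*Claim 1. The expected cost of $\mathcal F$ is at most $(\rho-1)\tau(\lambda)$.*

*Proof.* A copy of $S$ added to the sample, as in (4), has a vector with distribution $\mu_S$. Its list therefore consists of independent vectors from $\mu_S$, and its position is uniform and independent of the list.

Each copy gives at most one fragment for each bin that it meets. By (4) and Lemma 3.2, these fragments have expected cost at most $(1+3300\,\theta)\,t\,\tau(\lambda)$.

A client $v$ picks nothing only if $N_v<\theta t$ or the list of some copy containing $v$ fails the hypotheses. By (4), this has probability at most $1/q+t/(qt)=2/q$. By Lemma 2.1, such clients cost at most $2\tau(\lambda)$ in expectation. This proves the claim.

For the analysis, we define a random partition $\mathcal F_S$ of each load $S$. Process a list of $P$ independent vectors from $\mu_S$, and choose a bin $b$ uniformly. Each $v\in S$ independently picks the index $j$ with probability $a_v^{jb}$, and otherwise picks nothing. These probabilities add up to at most $1$, because no bin is overfilled. Form fragments as before.

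*Claim 2. For every nonnegative function $\psi$ on loads,*
$$\mathbb E\sum_{F\in\mathcal F}\psi(F)=\sum_S\lambda_S\,\mathbb E\sum_{F\in\mathcal F_S}\psi(F). \tag{6}$$

*Proof.* Put $\psi(\emptyset)=0$. For a vector $a$, let $\bar\psi(a)$ be the mean of $\psi$ on a random set that contains each $v$ independently with probability $a_v$. By (4), the fragments formed by picks contribute
$$\sum_S t\lambda_S\,\frac1P\,\mathbb E\sum_{j,b}\bar\psi(a^{jb})$$
to the left side of (6). In the term for $S$, the vectors $a^{jb}$ come from processing an independent list from $\mu_S$. Since $t/P=1/M$, the fragments formed by picks contribute the same amount to the right side.

Apply this to $\psi(F)=\mathbf1[v\in F]$. The probability that $v$ picks something in $\mathcal F$ is then the $\lambda$-weighted sum of the corresponding probabilities in the $\mathcal F_S$ with $v\in S$. By (2), the same holds for picking nothing. So the remaining fragments also contribute equally to both sides. This proves the claim.

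For an interval $J$, let $X_J$ be the number of fragments $F\in\mathcal F$ with $d(F)\in J$, and let $\nu(J)=\mathbb EX_J$. A *ray* is an upward closed set of real numbers.

*Claim 3. If $k$ is large enough, then with probability at least $1-1/q$ we have $X_J\le\nu(J)+\varepsilon k/4$ for all rays $J$.*

*Proof.* We first make the picks a function of data attached to the copies. Put $a^{h0}=a^h-\sum_{b=1}^Ma^{hb}$. Give copy $h$ an independent standard exponential variable $\xi_v^{hb}$ for each $v\in S_h$ and $0\le b\le M$. A client with $N_v\ge\theta t$ picks the pair that minimizes $\xi_v^{hb}/a_v^{hb}$, where $b=0$ stands for picking nothing. The denominators add up to $1$, so the picks have the required distribution.

Adding a copy of $S$ can change the pick of a client only if it lies in $S$ or in a copy that intersects $S$. There are at most $q(1+\sum_{v\in S}N_v)$ such clients. Each change alters $X_J$ by at most $2$. The total intensity is at most $tk$. Hence (5) gives $\operatorname{Var}X_J=O(k)$, with a constant that depends only on $q$ and $t$.

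The measure $\nu$ has total mass at most $qk$. For $i=1,\dots,\lceil8q/\varepsilon\rceil$, let $J_i$ be the union of all rays of measure at most $i\varepsilon k/8$. Then $J_i$ is a ray and $\nu(J_i)\le i\varepsilon k/8$. For large $k$, Chebyshev's inequality shows that, with probability at least $1-1/q$, we have $X_{J_i}\le(i+1)\varepsilon k/8$ for every $i$.

Any ray $J$ satisfies $(i-1)\varepsilon k/8\le\nu(J)\le i\varepsilon k/8$ for some $i$, and is then contained in $J_i$. The claim follows.

Now regard the fragments as items of a bin packing problem with capacity $C$. The algorithm of Karmarkar and Karp [13] runs in polynomial time and uses at most $L+O(\log^2(L+2))$ bins, where $L$ is the value of the configuration linear program. By duality, $L$ is the largest total price of the items, over nonnegative prices on sizes such that every multiset of total size at most $C$ has price at most $1$.

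Take optimal prices. For $0\le u\le C$, let $y(u)$ be the largest price of a multiset of total size at most $u$, and put $y(u)=1$ for $u>C$. The function $y$ is nondecreasing and dominates the prices. Moreover, $\sum_jy(u_j)\le1$ whenever $\sum_ju_j\le C$. For every function with this last property, (6) gives $\int y\,d\nu\le\sum_S\lambda_S\le k$. In the event of Claim 3, therefore,
$$L\le\sum_{F\in\mathcal F}y(d(F))=\int_0^1X_{\{y>s\}}\,ds\le\int y\,d\nu+\frac{\varepsilon k}4\le\Bigl(1+\frac\varepsilon4\Bigr)k.$$
For large $k$, the fragments are then packed into at most $(1+\varepsilon)k$ loads. By subadditivity, merging fragments does not increase the cost.

If more bins are used, discard the fragments and apply the algorithm of [13] to the clients themselves. Their configuration program has value at most $k$, so at most $(1+\varepsilon)k$ loads result. This case has probability at most $1/q$. By Lemma 2.1, it adds at most $\tau(\lambda)$ to the expected cost. $\square$

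We next remove the bound on $q$ by grouping small clients along a tour. A similar device is used in [11].

**Theorem 5.2.** *Fix $0<\varepsilon\le1/2$. For arbitrary demands and capacity, randomized polynomial algorithms find*

(a) *a partition of the clients into exactly $k$ nonempty sets of demand at most $(1+\varepsilon)C$;*

(b) *a partition of the clients into at most $(1+\varepsilon)k+1$ sets of demand at most $C$.*

*In both cases the expected cost is $O(\log(1/\varepsilon))\cdot\mathrm{OPT}$, with an absolute implied constant.*

**Proof.** Scale the demands so that $C=1$, and let $\ell=\lceil8/\varepsilon\rceil$. Doubling a minimum spanning tree gives a tour of length at most $2\,\mathrm{OPT}$. List the clients of demand below $1/\ell$ in the order of this tour. Cut the list into *segments* with demands in $[1/\ell,2/\ell)$, where the last segment may be smaller. A *unit* is a segment or one of the other clients.

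For a set $T$ of units, let $\tau'(T)$ be the minimum of $\tau(S)$ over the sets $S$ that contain one client from each unit of $T$. This function is nondecreasing and subadditive. It can be computed in polynomial time when $|T|$ is bounded. So the algorithms of Theorems 4.2(a) and 5.1 apply to it.

A route that reaches one client of a segment can serve the whole segment by traversing its path twice. Hence a partition of the units with $\tau'$-cost $z$ gives a partition of the clients of cost at most $z+4\,\mathrm{OPT}$.

Let $S_1,\dots,S_k$ be an optimal $k$-partition. We assign the segments to its vehicles by the argument of Lenstra, Shmoys and Tardos [15]. The amounts $d(H\cap S_i)$, for segments $H$, form a transportation plan. By canceling cycles, make its support a forest while keeping all row and column sums. Root each tree at a vehicle. Give each segment that is a leaf to its parent, and each other segment to one of its children. The clients outside the segments stay where they are.

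This yields a partition $T_1,\dots,T_k$ of the units, possibly with empty parts, such that $\tau'(T_i)\le\tau(S_i)$. After the deletion of at most one segment, each $T_i$ has demand at most $1$.

(a) Give unit $H$ the integer demand $\lceil\ell^2d(H)\rceil$, and use the capacity $\ell^2+4\ell$. Each $T_i$ has original demand at most $1+2/\ell$ and contains at most $\ell+3$ units, so it fits. Conversely, a load of the new instance has at most $\ell+5$ units and original demand at most $1+4/\ell\le1+\varepsilon$.

Apply Theorem 4.2(a) for each fleet size $k'\le k$ for which an $A$-integral solution exists, and keep the cheapest result. We obtain at most $k$ routes of expected cost $O(\log\ell)\cdot\mathrm{OPT}$.

The $k$ clients nearest to the depot have total value $\sum\tau(v)\le\mathrm{OPT}$. While there are fewer than $k$ routes, some route contains two of these clients, and we give one of them its own route. This adds at most OPT.

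(b) Delete one segment from each $T_i$ that needs it, and group the deleted segments $\lfloor\ell/2\rfloor$ at a time. The result is a partition of the units into at most $k_1=k+\lfloor3k/\ell\rfloor+1$ loads, of $\tau'$-cost at most $2\,\mathrm{OPT}$. Every load has at most $\ell+1$ units.

Apply Theorem 5.1 with fleet size $k_1$ and with $1/\ell$ in place of $\varepsilon$. It gives at most $(1+1/\ell)k_1\le(1+\varepsilon)k+1$ loads, of expected cost $O(\log\ell)\cdot\mathrm{OPT}$. $\square$

## 6. Two families of instances

Both lower bounds use a completely full fleet, so that one capacity constraint enforces several equations. The encoding by digits is familiar from reductions for packing problems [10]. We need a version that tolerates additional vehicles.

Suppose that each *item* $u$ has a vector $w(u)\in\mathbb Z_+^f$, with coordinates numbered $0,\dots,f-1$. Suppose also that the items are divided into classes $B_1,\dots,B_k$, possibly empty, of at most $p\ge1$ items each. Let $W$ be an integer larger than $p$ and larger than every coordinate of every $w(B_i)$. Let $C\ge2(p+1)W^f$ be an integer. Item $u$ becomes a client of demand
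$$d_u=W^f+\sum_{j<f}w_j(u)W^j.$$
For each $i$, add a client of demand $C-d(B_i)$, called *marker $i$*. A load is *normal* if it consists of a marker $i$ and a set $Z$ of items with $w(Z)=w(B_i)$.

**Lemma 6.1.** *This instance has a $k$-partition. If $C=2(p+1)W^f$, every load has at most $2(p+1)$ clients. In any partition into at most $k+\Delta$ loads, all but at most $\Delta C^3$ clients lie in normal loads.*

**Proof.** The classes together with their markers form a $k$-partition. Since $d(B_i)<(p+1)W^f$, each marker has demand above $C/2$. Thus the markers lie in different loads. All demands are at least $W^f$, which gives the bound on the size of a load.

For $0\le j\le f$, let $d^{(j)}_u$ be the sum of the terms of $d_u$ with exponent at least $j$. Let $Z_i$ be the set of items placed with marker $i$. Then
$$d^{(j)}(Z_i)\le d(B_i)<d^{(j)}(B_i)+W^j.$$
Both $d^{(j)}(Z_i)$ and $d^{(j)}(B_i)$ are multiples of $W^j$, so $d^{(j)}(Z_i)\le d^{(j)}(B_i)$.

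The sum of the differences over $i$ is carried by the loads without markers, so it is at most $\Delta C$. Thus equality holds for all $j$, except for at most $(f+1)\Delta C$ markers. Equality for all $j$ implies $w(Z_i)=w(B_i)$. Hence at most $\Delta+(f+1)\Delta C\le\Delta C^2$ loads are not normal. Each of them has at most $C$ clients. $\square$

In the first family, every set of clients can be concentrated in few vehicles, but no single packing does this for all of the relevant sets.

**Theorem 6.2.** *Let $p$ be a power of two. There is an instance with $q=2p+2$ and a vector $x\ge0$ with even integer entries such that $\mathrm{OPT}>\frac p4\,cx$. The vector $x$ satisfies (1), every inequality valid for the graphical TSP polyhedron, and the capacitated path, wheelbarrow and bicycle inequalities of [6].*

**Proof.** There are $k=2p-1$ *clusters*. Each contains one item of each type $j=1,\dots,p$, and an item of type $j$ has the vector $(1,j,j^2)$.

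For each $s=1,2,4,\dots,p$, form a *team* of $s$ classes, which together contain $s$ whole clusters. To do so, divide the types into $s$ equal groups. Each class of the team takes the items of one group of types from these $s$ clusters. In all there are $k$ classes of $p$ items.

Apply the construction above with $W=p^3+1$ and $C=2(p+1)W^3$. Items of the same type have equal demands. So any prescribed $s$ clusters are served by the team of size $s$ in some $k$-partition.

The costs are the distances in the following tree. Each marker is joined to the depot by an edge of cost $0$. Each cluster is a star with edges of cost $0$, and its center is joined to the depot by an edge of cost $1$.

By Lemma 6.1, every load of a $k$-partition is normal. A class of the team of size $p$ has the vector $p\,(1,j,j^2)$ for some $j$. The items placed with its marker are therefore $p$ in number, and their types $i$ satisfy $\sum(i-j)^2=0$. They all have type $j$, so they lie in $p$ different clusters. Hence $\mathrm{OPT}\ge2p^2$.

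Let $x$ be $4$ on the tree edges of cost $1$, $4k$ on the other tree edges, and $0$ elsewhere. Then $cx=4k<8p$. The vector $x$ describes a connected spanning multigraph with even degrees, so it lies in the graphical TSP polyhedron.

We check (1). If $\delta(S)$ contains a tree edge of cost $0$, then $x(\delta(S))\ge4k\ge2R(S)$. Otherwise $S$ is a union of $h$ clusters, and $x(\delta(S))=4h$. If $h\le p$, some team has size between $h$ and $2h$, so $R(S)\le2h$. If $h>p$, then $R(S)\le k<2h$.

Finally, a capacitated path, wheelbarrow or bicycle inequality [6, inequality (8)] has right-hand side $3s-2k+3$ for some $s\ge2k+1$. It is defined on a partition of $V$ with at least $2s-2k+2$ nonempty parts. Its coefficients are nonnegative, and they are at least $1$ on edges between different parts. Every cut has $x$-value at least $4$. So the left-hand side is at least $4s-4k+4\ge3s-2k+3$. $\square$

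The second family encodes set covering. We say that a class of instances has *gap $\Gamma$ with slack $\varepsilon$* if, given an instance, one of its $k$-partitions and a number $z$, it is NP-hard to distinguish the following two cases:

- $\mathrm{OPT}\le z$;
- every partition of the clients into at most $(1+\varepsilon)k+1$ sets of demand at most $(1+\varepsilon)C$ costs more than $\Gamma z$.

**Theorem 6.3.** (a) *For every $\eta>0$ and all sufficiently large $q$, there are an integer $C$ and an $\varepsilon>0$ with the following property. The instances with integer demands, capacity $C$ and at most $q$ clients per load have gap $(1-\eta)\ln q$ with slack $\varepsilon$.*

(b) *There is a constant $\kappa>0$ such that CVRP has gap $(\ln(1/\varepsilon))^\kappa$ with slack $\varepsilon$ for all sufficiently small $\varepsilon$. Also, for integer demands and any sufficiently large fixed capacity $C$, it is NP-hard to approximate OPT within $(\ln C)^\kappa$.*

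**Proof.** We use the following consequence of the PCP theorem [2] and parallel repetition [18], applied to the regular formulas of [7]. There is a constant $\alpha>0$ such that the following holds for every fixed integer $L\ge1$.

An input is a bipartite graph with sides $X$ and $Y$. The degrees are $3^L$ on $X$ and $5^L$ on $Y$. There are label sets $\Sigma$ and $\Sigma'$ of sizes $7^L$ and $2^L$, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling of $X$ by $\Sigma$ and of $Y$ by $\Sigma'$ *satisfies* $e$ if $\phi_e$ sends the label of its end in $X$ to the label of its end in $Y$. It is NP-hard to distinguish *positive* inputs, where some labeling satisfies all edges, from *negative* inputs, where no labeling satisfies more than a fraction $2^{-\alpha L}$.

We first construct a set system. This step follows Lund and Yannakakis [16] and Feige [7], with constant parameters as in Trevisan [19].

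Fix an integer $r\ge4$, and let $\omega$ be a large integer. Put $\ell=\lfloor(r-2)\ln\omega\rfloor$. Let $L$ be the least integer with $2^{-\alpha L}<1/(r^3\ell^2)$. Then $2^L$ is bounded by a polynomial in $\ln\omega$.

Let $\Omega$ be a set of size $\omega$. For each $b\in\Sigma'$, choose a partition $\Omega(b,1),\dots,\Omega(b,r)$ of $\Omega$. We require that no $\ell$ or fewer parts from pairwise different partitions cover $\Omega$. Independent uniform random partitions have this property with positive probability when $\omega$ is large. Indeed, a given selection covers $\Omega$ with probability at most
$$\bigl(1-(1-1/r)^\ell\bigr)^\omega\le\exp\bigl(-\omega^{1/(r-1)}\bigr),$$
and there are at most $(r2^L+1)^\ell$ selections.

A *site* is a tuple $s=(e_1,\dots,e_r)$ of edges with a common end in $Y$, repetitions allowed. Let $u_j(s)$ be the end of $e_j$ in $X$. The *block* $(j,u)$ is the set of sites with $u_j(s)=u$. Each block has $D=3^L5^{L(r-1)}$ sites.

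The *elements* are the pairs $(s,\xi)$, where $s$ is a site and $\xi\in\Omega$. For each block $(j,u)$ and each $a\in\Sigma$, define the set
$$B(j,u,a)=\{(s,\xi):u_j(s)=u,\ \xi\in\Omega(\phi_{e_j}(a),j)\}.$$
There are $k=r7^L|X|$ sets, each of size at most $p=D\omega$.

*Claim 1. For a positive input, $r|X|$ sets cover all elements. For a negative input, every cover has at least $(r-3)|X|\ln\omega$ sets.*

*Proof.* For a positive input, let $a_u$ be the label of $u$ in a satisfying labeling, and take all sets $B(j,u,a_u)$. At each site, they supply all $r$ parts of one partition.

Now consider a cover with fewer than $(r-3)|X|\ln\omega$ sets. Let $\Lambda(j,u)$ be the set of labels $a$ for which $B(j,u,a)$ is used. For a uniform site $s$, each $u_j(s)$ is uniform in $X$. By Markov's inequality, $\sum_j|\Lambda(j,u_j(s))|\le\ell$ with probability at least $1/r$.

At such a site, the cover must use two different parts of one partition. So there are indices $i\ne j$ and labels $a\in\Lambda(i,u_i(s))$ and $a'\in\Lambda(j,u_j(s))$ with $\phi_{e_i}(a)=\phi_{e_j}(a')$. Fix a pair $(i,j)$ for which this happens at a fraction at least $1/r^3$ of all sites.

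Label each $u\in X$ by a random member of $\Lambda(i,u)$. For each node of $Y$, independently choose a random incident edge $e'$, with end $u'$ in $X$, and a random $a'\in\Lambda(j,u')$. Give this node the label $\phi_{e'}(a')$. Where a list is empty, use any label. The expected fraction of satisfied edges is at least $1/(r^3\ell^2)$, so the input is not negative. This proves the claim.

We may assume that every element lies in some set, since otherwise the input is negative.

Next we define the distances. Two sites are adjacent if they share a block. The distance between two sites is the smaller of $2$ and $h/(rD)$, where $h$ is their distance in this adjacency graph. Every site is at distance $1$ from the depot. The triangle inequality holds.

Two blocks *conflict* if they contain sites at distance less than $2$. The adjacency graph has degrees at most $rD$, so a block conflicts with at most $(rD)^{2rD+1}$ others. Color the blocks greedily with binary strings of length $b_0=O(rD\log(rD))$, so that distinct conflicting blocks get different colors.

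Give the element $(s,\xi)$ a $0,1$ vector $w$ with $f=r(7^L+2b_0)$ coordinates, as follows.

- For $1\le j\le r$ and $a\in\Sigma$, coordinate $(j,a)$ is $0$ exactly when $\xi\in\Omega(\phi_{e_j}(a),j)$.
- For $1\le j\le r$, $1\le i\le b_0$ and $\sigma\in\{0,1\}$, coordinate $(j,i,\sigma)$ is $0$ exactly when the $i$th bit of the color of the block $(j,u_j(s))$ is $\sigma$.

For each set, create a class containing one item for each element of the set, with the vector of that element. Apply the construction of Lemma 6.1 with $W=p+1$ and $C=2W^{f+1}$.

For each element, place one of its items at its site. Place all other items, and all markers, at distance $0$ from the depot. The parameters $r$, $\omega$ and $C$ are constants, so the reduction takes polynomial time. By taking disjoint copies of the input, we may assume that $|X|\ge C^3$.

*Claim 2. For a positive input, $\mathrm{OPT}\le(2r+1)|X|$.*

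*Proof.* The items of one element have equal demands, so they may be exchanged between classes. Give each item placed at a site to a class in the cover of Claim 1. Each of these $r|X|$ vehicles visits sites of one block only, so its route costs at most $2+1/r$. All other routes cost $0$. This proves the claim.

*Claim 3. Let $\varepsilon\le C^{-4}$. For a negative input, every partition into at most $(1+\varepsilon)k+1$ sets of demand at most $(1+\varepsilon)C$ costs at least $(2(r-3)\ln\omega-4)|X|$.*

*Proof.* The demands are integers and $\varepsilon C<1$, so the nonempty parts are loads. Also $k\le C|X|$. By Lemma 6.1, at most $(\varepsilon k+1)C^3\le2|X|$ clients lie outside normal loads.

Consider the normal load containing the marker of $B(j,u,a)$. Let $\sigma_1\dots\sigma_{b_0}$ be the color of $(j,u)$. The vector of this class is $0$ in coordinate $(j,a)$ and in all coordinates $(j,i,\sigma_i)$. The same must then hold for every item in the load. By the definition of $w$, each such item represents an element of some set $B(j,u',a)$, where $(j,u')$ has the same color as $(j,u)$.

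Suppose that the items of this load that are placed at sites involve $h$ such blocks. These blocks are at pairwise distance $2$ and at distance $1$ from the depot, so the route costs at least $2h$. The corresponding elements are covered by $h$ sets.

Use one further set for each element whose item at a site lies outside the normal loads. We obtain a cover whose size is at most half the cost of the partition plus $2|X|$. Claim 1 now gives Claim 3.

Claims 2 and 3 establish, with any slack $\varepsilon\le C^{-4}$, every gap smaller than
$$\frac{2(r-3)\ln\omega-4}{2r+1}. \tag{7}$$
For fixed $r$, both $D$ and $f$ are bounded by polynomials in $\ln\omega$.

For (a), take $\omega=\lfloor q^{1-1/r}\rfloor$. When $q$ is large, every load has at most $2(D\omega+1)\le q$ clients. If we first take $r$ large and then $q$ large, (7) exceeds $(1-\eta)\ln q$.

For (b), take $r=4$. There is a constant $c_0$ such that $\ln C\le(\ln\omega)^{c_0}$ for all large $\omega$. Given a small $\varepsilon$, put
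$$\omega=\Bigl\lfloor\exp\Bigl(\bigl(\tfrac14\ln(1/\varepsilon)\bigr)^{1/c_0}\Bigr)\Bigr\rfloor.$$
Then $\varepsilon\le C^{-4}$, and (7) exceeds $(\ln(1/\varepsilon))^\kappa$ with $\kappa=1/(2c_0)$.

Finally, given a large capacity $C$, put $\omega=\lfloor\exp((\ln C)^{1/c_0})\rfloor$. Then $C\ge2W^{f+1}$, so the construction of Lemma 6.1 can be carried out with this capacity. The same proof, with $\Delta=0$, gives the ratio $(\ln C)^\kappa$. $\square$

Theorems 4.2, 5.1 and 6.3(a) determine the best ratio as a function of $q$, including its leading constant. As a function of $C$ alone, or of $\varepsilon$ alone, our bounds show that the best ratio lies between two positive powers of the logarithm. They do not determine the exponent, and we leave this question open.
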